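# Informative core identification in sparse multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The informative core of a network is the set of nodes whose connections are not purely random. We determine how many layers of a sparse multiplex network are needed to identify it, when the core follows a general graphon and its nodes take new positions in every layer. Above the detectability threshold of the core, order $\log n$ layers are necessary and sufficient. Below it, the requirement jumps to order $n\log n$, and we find the exact constant as a series in the spectrum of the graphon. A linear-time algorithm based on short cycles comes arbitrarily close to this constant without knowing the graphon, the density or the core size. We also show that the periphery creates an intermediate range of degrees, in which $O(\log n)$ layers suffice statistically but low-degree polynomials need $n^{1-o(1)}$.

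## 1 Introduction

Many networks are observed repeatedly on the same nodes, over different periods or types of relation. Each layer is usually sparse. Some nodes take part in organized groups while others connect at random, and the groups may be formed anew in every layer. What persists is only the set of nodes that take part.

For a single network, Miao and Li (2021) call this set the informative core. They model the periphery and leave the core unspecified. Their spectral algorithms recover the core exactly when degrees are at least logarithmic and the core has a strong, approximately low-rank signal. They ask how the framework extends to multiplex and dynamic networks. In our setting, a single layer does not allow consistent recovery, and the average of the layers has a constant expectation.

Core-periphery structure has been studied through block models (Zhang et al., 2015) and, for multiplex data, through centrality scores (Battiston et al., 2018; Bergermann et al., 2024). These methods look for a core that is denser than its periphery. Thresholds are known for multilayer block models whose community labels are shared across layers (Lei et al., 2024; Gong et al., 2026). Closest to our model, Bok et al. (2026) and van der Poel et al. (2026) detect or recover a geometric subgraph of matched density in a single network.

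This paper gives the multiplex theory for the Erdős–Rényi (ER) type periphery at bounded degree. The core occupies a fraction $\alpha$ of the nodes and has internal mean degree $c$. Its graphon has largest nontrivial absolute eigenvalue $\lambda$ and detectability threshold $c_*\le\lambda^{-2}$. When degrees carry no information, exact identification requires the following numbers of layers.

| Core degree | Statistical requirement | Computation |
|---|---|---|
| $c<c_*$ | $(1+o(1))\,\alpha n\log n/I$, with $I$ explicit | linear time |
| $c_*<c<1/(\alpha\lambda^2)$ | $\Theta(\log n)$ | low-degree polynomials need $n^{1-o(1)}$ layers |
| $c>1/(\alpha\lambda^2)$ | $\Theta(\log n)$ | polynomial time |

The middle range is never empty. For $c_*<c\le\lambda^{-2}$, its upper bound is proved along a subsequence of $n$.

The main difficulty is the lower bound in the first row. Small subgraph conditioning (Robinson and Wormald, 1994; Janson, 1995) shows that, below the threshold, cycles determine the likelihood ratio of a block model up to an error $o(1)$ (Mossel et al., 2015; Coja-Oghlan et al., 2018; Mossel et al., 2025). With $n\log n$ layers, we need the information about one node in one layer up to an error $o(1/n)$. We obtain it by proving that the total relative entropy converges, as El Alaoui et al. (2020) did for spiked matrices, and then differentiating the limit using convexity in the number of nodes.

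Section 2 presents the model and the algorithm. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 Methodology

**Notations.** We write $\mathrm{KL}$ for relative entropy. The constant $C$ does not depend on $n$ or the number of layers, and may change between lines. An event holds *with high probability* if its probability tends to one. For $x>0$ and $s\in[0,1]$, let
$$\psi(x)=x\log x-x+1,\qquad f_s(x)=1-s+sx-x^s .$$

### 2.1 A multiplex model with a changing core structure

Fix $d>0$, $\alpha\in(0,1)$ and $b>1$. Let $W:[0,1]^2\to[1/b,b]$ be symmetric, measurable and not almost everywhere equal to one. Put $p=d/n$ and $c=\alpha d$.

**Definition 1 (The multiplex ER-type core-periphery model).** The core is a set $\mathcal C\subset[n]$ of size $m$, with $m/n\to\alpha$. The layers $A^1,\dots,A^L$ are independent. In layer $\ell$, the nodes receive independent uniform positions $x_i^\ell\in[0,1]$. Edges are then drawn independently with probabilities
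$$P^\ell_{ij}=\begin{cases}p\,W(x_i^\ell,x_j^\ell),& i,j\in\mathcal C,\\ p,&\text{otherwise.}\end{cases}$$

Write $z_i=1\{i\in\mathcal C\}$. An estimator is *strongly consistent* if it equals $\mathcal C$ with high probability. It is *weakly consistent* if the misclassified proportion tends to zero in probability. Lower bounds refer to the *random core*, in which the $z_i$ are independent Bernoulli$(\alpha)$, and they allow the estimator to know $(W,d,\alpha)$.

**Assumption 1 (Degree balance).** $\int_0^1W(x,y)\,dy=1$ for almost every $x$.

This excludes only an easy case. If it fails, the degree of a core node converges to a mixed Poisson law other than Poisson$(d)$. Some degree value then has different probabilities in the core and the periphery. By Hoeffding's inequality, counting its occurrences over $O(\log n)$ layers is strongly consistent. We impose Assumption 1 from now on.

Let $K=W-1$, and let $\lambda_1,\lambda_2,\dots$ be its eigenvalues as an integral operator. Define
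$$\lambda=\max_a|\lambda_a|>0,\qquad \delta_k=\sum_a\lambda_a^k\quad(k\ge3).$$
The density of any tree in $W$ is one. The density of the $k$-cycle is $1+\delta_k$, which lies in $[1/b,b]$. Also $\delta_4>0$ and $|\delta_k|\le C\lambda^k$.

### 2.2 A cycle algorithm for core identification

A $k$-cycle is $1+\delta_k$ times as likely to appear on core nodes as on a set containing a periphery node. This factor does not depend on how the positions in different layers are aligned, so evidence from cycles accumulates. Since $\delta_4>0$ for every graphon, four-cycles provide a pilot estimate. We then refine it node by node, following the two-stage scheme of Abbe and Sandon (2015).

**Algorithm 1 (Cycle algorithm for core identification).**

**Input:** The layers and a maximal cycle length $r\ge4$.

1. Split the layers at random into three groups of sizes $L_1,L_1,L_2$, where $L_1=\lceil\sqrt{nL}\rceil$.
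2. In the first group, compute the edge density $\hat p$ and the total number of four-cycles through each node. Let $\hat{\mathcal C}_0$ contain the nodes whose count exceeds
$$\tfrac12L_1(n-1)(n-2)(n-3)\hat p^4+(L_1/n)^{3/4}.$$
Put $\hat m=|\hat{\mathcal C}_0|$ and $\hat c=\hat m\hat p$.
3. In the second group, let $M_k$ be the total number of $k$-cycles inside $\hat{\mathcal C}_0$. Put $1+\hat\delta_k=2k(M_k+1)/(L_1\hat c^k)$.
4. In the third group, let $N_{ik}$ count the layers in which the shortest cycle through $i$ inside $\hat{\mathcal C}_0\cup\{i\}$ has length $k$. Assign $i$ to the core if
$$\sum_{k=3}^rN_{ik}\log(1+\hat\delta_k)>\frac{L_2}{2\hat m}\sum_{k=3}^r\hat c^k\hat\delta_k .$$

The algorithm explores only neighborhoods of depth $r$. For fixed $r$, its expected running time is $O(nL)$, which is linear in the expected number of edges.

## 3 Theoretical properties

Let $\mathbb P_t$ be the law of one layer on $t$ core nodes, and let $\mathbb Q_t$ be the ER law with the same $p$. Define
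$$D_t(p)=\mathrm{KL}(\mathbb P_t\|\mathbb Q_t),\qquad c_*=\sup\{c'\ge0: D_t(c'/t)=o(t)\}.$$
Random deletion of edges shows that $D_t(p)$ is nondecreasing in $p$. The threshold $c_*$ depends only on $W$. Above it, we use the condition
$$D_m(p)\ge\eta m\quad\text{for a constant }\eta>0. \tag{1}$$

**Proposition 1.** *We have $0<c_*\le\lambda^{-2}$. Condition (1) holds for all large $n$ if $c>\lambda^{-2}$, and for infinitely many $n$ if $c>c_*$. If $W$ has two equal blocks, with values $1+\lambda_1$ within and $1-\lambda_1$ between them, then $c_*=\lambda^{-2}$.*

The two-block threshold is the classical one of Mossel et al. (2015).

### 3.1 Theory below the detectability threshold

Define
$$I(s)=\frac12\sum_{k\ge3}c^k\{1+s\delta_k-(1+\delta_k)^s\},\qquad I=\max_{0\le s\le1}I(s).$$
Let $I_r(s)$ and $I_r$ be the same quantities with the sum stopped at $r$. The terms are nonnegative, so $I_r\uparrow I$, and $0<I<\infty$ when $c\lambda^2<1$. The number $I$ is the Chernoff–Hellinger divergence of Abbe and Sandon (2015), evaluated on cycle intensities.

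**Theorem 1.** *Let $c>0$, $r\ge4$ and $\epsilon>0$ be fixed, and suppose $L/n\to\infty$. With high probability, Algorithm 1 misclassifies at most $n\exp\{-(I_r-\epsilon)L/m\}$ nodes.*

Our main result is that no method does better anywhere below $c_*$.

**Theorem 2.** *Suppose $c<c_*$, fix $\epsilon\in(0,1)$, and let*
$$L^*=\frac{\alpha n\log n}{I}.$$

1. *If $L\ge(1+\epsilon)L^*$, Algorithm 1 with a sufficiently large fixed $r$ is strongly consistent.*
2. *If $L\le(1-\epsilon)L^*$, every estimator equals the core with probability tending to zero.*
3. *Weak consistency is possible if and only if $L/n\to\infty$. If $L=o(n)$, every estimator has expected misclassified proportion at least $\min(\alpha,1-\alpha)-o(1)$.*

The lower bound allows $W$ to be known, while the algorithm does not use it. Leaving the core unspecified therefore costs nothing to first order.

### 3.2 Theory above the detectability threshold

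**Theorem 3.** *Along any sequence of $n$ satisfying (1), the maximum likelihood estimator of $\mathcal C$, given $(W,d)$, is weakly consistent if $L\to\infty$ and strongly consistent if $L\ge C\log n$. Conversely, for every $c$, weak consistency requires $L\to\infty$, and exact identification has vanishing probability if $L\le\log n/(2bd)$.*

To illustrate, let the core split into two new random communities in every layer, so that $\delta_k=\lambda_1^k$. If $c\lambda^2>1$, order $\log n$ layers suffice. If $c\lambda^2<1$, the requirement is
$$\frac{2\alpha n\log n}{\max_s\sum_{k\ge3}c^k\{1+s\lambda_1^k-(1+\lambda_1^k)^s\}}.$$
The location of this jump does not depend on the size of the periphery.

### 3.3 The computational cost of the periphery

The Kesten–Stigum parameter of a whole layer, periphery included, is $\beta=\alpha c\lambda^2$.

**Theorem 4.** *Consider the random core.*

1. *If $\beta>1$, a polynomial-time algorithm that knows $(W,d,\alpha)$ is strongly consistent with $C\log n$ layers.*
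2. *If $\beta<1$ and $q^{18}L=o(n)$, every polynomial $f$ of degree at most $q$ in the entries of all layers satisfies*
$$\mathrm{Cov}(f,z_1)^2\le C\,\frac{q^{18}L}{n}\,\mathrm{Var}(f).$$

When $\beta<1$, polynomials of degree $n^{o(1)}$ thus need $n^{1-o(1)}$ layers to correlate with the core. Algorithm 1 is weakly consistent with $n^{1+o(1)}$ layers.

### 3.4 Arbitrary layers

The order $n\log n$ remains sufficient with no model for how the core changes. Let $P^1,\dots,P^L$ be any symmetric probability matrices with entries at most $bd/n$, and let all edges be independent. Assume only that each periphery row of each $P^\ell$ is constant off the diagonal. Let $v_i^\ell$ be the $i$th row of $P^\ell$ minus its mean, as in Miao and Li (2021). The quantity
$$g_i^\ell=n\sum_k\langle v_i^\ell,v_k^\ell\rangle^2$$
measures how much of the pattern of node $i$ is shared with other nodes.

**Theorem 5.** *Suppose $L^{-1}\sum_\ell g_i^\ell\ge\kappa$ for every core node, where $\kappa>0$ is a known constant. If $L\ge C\kappa^{-2}n\log n$, a polynomial-time algorithm is strongly consistent.*

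Under Definition 1, the $g_i^\ell$ of a core node are bounded, with mean tending to $\alpha^3d^4\delta_4>0$. Theorem 2 therefore shows that the order $n\log n$ cannot be improved.

## 4 Discussion

A core can be identified even when its structure is undetectable in every layer and never repeats. The price is a factor of order $n$ in the number of layers, and short cycles then carry all the information to first order.

Several questions remain. We do not treat the critical point $c=c_*$ or the configuration-type periphery. The restriction to a subsequence for $c_*<c\le\lambda^{-2}$ disappears whenever $D_t(c'/t)/t$ converges for every $c'$, which we have not proved for general $W$. Finally, Theorem 4(2) concerns polynomials and does not prove hardness for all efficient algorithms.

## A Proofs

### A.1 Preliminary results

For a graph $G$ on $t$ nodes, put
$$w(x,G)=\prod_{i<j}\Big(1+K(x_i,x_j)\frac{G_{ij}-p}{1-p}\Big),\qquad Z(G)=\int w(x,G)\,dx .$$
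Then $Z=d\mathbb P_t/d\mathbb Q_t$. For two position vectors $x,x'$, write $y_i=(x_i,x_i')$ and $F(y_i,y_j)=K(x_i,x_j)K(x_i',x_j')$. Then
$$\mathbb E_{\mathbb Q}[w(x,G)w(x',G)]=\prod_{i<j}\Big(1+\frac p{1-p}F(y_i,y_j)\Big). \tag{2}$$
The kernel $F$ is bounded, integrates to zero in each variable, and has eigenvalues $\lambda_a\lambda_{a'}$.

Add a node $0$ to a layer $G$ on $t$ core nodes. Let $\mathbb P^1$ and $\mathbb P^0$ be the resulting laws when it is a core node and a periphery node, respectively, and let $R=d\mathbb P^1/d\mathbb P^0$. The chain rule gives
$$\Delta_t:=\mathbb E^0\psi(R)=\mathrm{KL}(\mathbb P^1\|\mathbb P^0)=D_{t+1}(p)-D_t(p). \tag{3}$$
Deleting one of the $t$ nodes and applying data processing shows that **$\Delta_t$ is nondecreasing in $t$**. Conditioning on the positions gives $\Delta_t\le Ctp$. In what follows, $t\to\infty$ and $tp$ is bounded.

**Lemma 1.** *For fixed $\epsilon>0$, $\mathbb P_t(|\log Z-D_t|>\epsilon t)=e^{-\Omega(t)}$.*

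*Proof.* Changing one edge changes $\log Z$ by at most $C$. Given $x$, the edge-exposure martingale has bounded increments and total conditional variance $O(t)$, so Freedman's inequality applies. Changing one position changes $O(1)$ edges in expectation under the natural coupling. McDiarmid's inequality therefore applies to $\mathbb E[\log Z\mid x]$. ∎

**Lemma 2.** *Fix $r$ and a deterministic set $\mathcal S$ with $|\mathcal S\triangle\mathcal C|=o(n)$. Let $J$ be the length of the shortest cycle through $i$ inside $\mathcal S\cup\{i\}$ in one layer, with $J=\infty$ if there is none of length at most $r$. Uniformly in $i$,*
$$\mathbb P(J=k)=\frac{c^k}{2m}\{1+z_i\delta_k+o(1)\},\qquad 3\le k\le r .$$

*Proof.* There are $(1+o(1))m^{k-1}/2$ possible $k$-cycles. Each appears with probability $p^k(1+\delta_k)$ if all its nodes are in the core, and $p^k$ otherwise. The union of two distinct cycles through $i$ has more edges than nodes. The expected number of such pairs with lengths at most $r$ is therefore $O(n^{-2})$. ∎

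Write $K_2(x,x')=\int K(x,u)K(u,x')\,du$.

**Lemma 3.** *Condition on the positions of the $t$ nodes and on uniformly bounded weights $h_{jj'}$, chosen without reference to node $0$. Let*
$$T=\sum_{j\ne j'}(A_{0j}-p)(A_{0j'}-p)h_{jj'}.$$
*Then $T$ has bounded second moment under both laws, $\mathbb E^0T=0$, and*
$$\mathbb E^1T=p^2\sum_{j,j'}K_2(x_j,x_{j'})h_{jj'}+O(1/t).$$

*Proof.* Given $x_0$, the factors are independent, with means $0$ under $\mathbb P^0$ and $pK(x_0,x_j)$ under $\mathbb P^1$. The diagonal terms of the last sum contribute $O(tp^2)$. Finally, $|T|\le C(1+\deg(0))^2$. ∎

Let $S(x,x')=t^{-1}\sum_{i<j}F(y_i,y_j)$.

**Lemma 4.** *Let $x,x'$ be independent and uniform. For every $0<c'<\lambda^{-2}$ there is $\rho>0$ such that $\mathbb P(S>u)\le Ce^{-c'u}$ for $0\le u\le\rho t$.*

*Proof.* We use the following consequence of Giné et al. (2000) and Houdré and Reynaud-Bouret (2003). Let $f$ be a bounded symmetric kernel that integrates to zero in each variable, and let $v\ge1$. With probability at least $1-C_0e^{-v}$,
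$$\sum_{i<j}f(y_i,y_j)\le C_0\{t\|f\|_2v+\|f\|_\infty(\sqrt t\,v^{3/2}+v^2)\},$$
where $C_0$ is universal.

Choose $\epsilon>0$ with $(1-\epsilon)^2>c'\lambda^2$. Write $F=F_0+F_1$, where $F_0$ is a finite part of the spectral expansion and $C_0c'\|F_1\|_2\le\epsilon/2$. Split $S=S_0+S_1$ accordingly. The eigenfunctions $\varphi_a$ in $F_0$ are bounded, centered and orthonormal. The cited bound, with $v=c'u$ and $\rho$ small, gives $\mathbb P(S_1>\epsilon u)\le Ce^{-c'u}$.

Put $V_a=t^{-1/2}\sum_i\varphi_a(y_i)$. Then $S_0\le\lambda^2\|V\|^2/2+C$. Bernstein's inequality on a fine finite net of the sphere gives $\mathbb P(\|V\|^2>2v)\le Ce^{-(1-\epsilon)v}$ when $v/t$ is small. Hence $\mathbb P(S_0>(1-\epsilon)u)\le Ce^{-c'u}$. ∎

**Proof of Proposition 1.** By (2),
$$D_t\le\log\mathbb E_{\mathbb Q}Z^2\le\log\mathbb E\exp\{tpS/(1-p)\}.$$
Since $|S|\le Ct$, Lemma 4 gives an exponential tail for $S$ on its whole range, with some positive rate. So $D_t$ is bounded when $tp$ is small, and $c_*>0$. For two blocks, $S\le\lambda^2(\sum_i\sigma_i)^2/(2t)$ with independent uniform signs $\sigma_i$. Then $D_t$ is bounded whenever $\lim tp<\lambda^{-2}$.

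Now let $\lambda^{-2}<c_1<c$, and put $t=\lfloor c_1/p\rfloor$ and $\beta_1=c_1\lambda^2>1$. Let $\phi$ be a unit eigenfunction of $K$ with eigenvalue $\lambda_1=\pm\lambda$. It is bounded and centered. Give the nodes conditionally independent signs $\sigma_i$ with means $\epsilon\phi(x_i)$.

Let $D^\sigma_m$ be the relative entropy of $(G,\sigma)$ on $m$ nodes from an ER graph with independent uniform signs. By the chain rule and convexity, $D^\sigma_m\le D_m+\epsilon^2m$. Its increments $\Delta^\sigma_t$ are nonnegative and nondecreasing, as in (3).

We bound $\Delta_t^\sigma$ from below by the calculation of Kesten and Stigum (1966). In the graph on $t$ nodes, sum the endpoint signs over all self-avoiding paths of length $k$ from $j$, and divide by $\epsilon(c_1\lambda_1)^k$. Call the result $Y_j$. For fixed $k$,
$$\mathbb E[Y_j\phi(x_j)]\to1,\qquad \mathbb EY_j^2\to\epsilon^{-2}\beta_1^{-k}+\sum_{l=0}^{k-1}\beta_1^{-l}.$$
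The first term comes from identical paths, and term $l$ from paths that separate after $l$ steps. Pairs whose union contains a cycle contribute $O(1/t)$.

Take $k$ with $\beta_1^k\ge\epsilon^{-2}$. Truncating $Y_j$ at a level independent of $\epsilon$ gives a bounded $h_j$ with $\mathbb E[h_j\phi(x_j)]\ge1/2$. Apply Lemma 3 with $h_{jj'}=h_jh_{j'}$. Projection on $\phi$ gives
$$\mathbb E^1T=p^2\,\mathbb E\Big\|\sum_jh_jK(x_j,\cdot)\Big\|_2^2+o(1)\ge c_1^2\lambda^2/4-o(1).$$
A gap in means with bounded second moments bounds the Hellinger distance from below. Thus $\Delta_t^\sigma\ge\eta_1>0$ for large $t$, with $\eta_1$ independent of $\epsilon$. It follows that $D_m\ge(m-t)\eta_1-\epsilon^2m$. Taking $\epsilon$ small proves (1), and also $c_*\le\lambda^{-2}$.

Finally, if $c_*<c'<c$, then $D_t(c'/t)\ge2\eta t$ for some $\eta>0$ and infinitely many $t$. Take $n=\lceil t/\alpha\rceil$. Then $p\ge c'/t$ and $m=t+o(t)$, so (1) follows because the increments (3) are bounded. ∎

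### A.2 Proofs below the detectability threshold

**Proof of Theorem 1.** We have $\hat p/p=1+O_P((nL_1)^{-1/2})$. In Step 2, a periphery node has mean count $\frac12L_1(n-1)(n-2)(n-3)p^4$. The mean for a core node is larger by order $L_1/n$, since $\delta_4>0$. Both variances are $O(L_1/n)$, by the pair count in Lemma 2. As $L_1/n\to\infty$, Chebyshev's inequality gives $|\hat{\mathcal C}_0\triangle\mathcal C|=o_P(n)$.

Given such a pilot set, the number of $k$-cycles inside it in one layer has mean $(1+\delta_k+o(1))c^k/(2k)$ and bounded variance. Hence $\hat\delta_k\to\delta_k$ in probability.

Condition on the first two groups, and let $s$ maximize $I_r(s)$. Apply Chernoff's bound to Step 4, with exponent $s$ for a periphery node and $s-1$ for a core node. By Lemma 2 and $L_2/L\to1$, both error probabilities are at most
$$\exp\Big[\frac L{2m}\Big\{\sum_{k=3}^rc^k\big((1+\delta_k)^s-1-s\delta_k\big)+o(1)\Big\}\Big]=e^{-(I_r-o(1))L/m}.$$
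Markov's inequality completes the proof. ∎

The next three lemmas hold for any sequence with $mp\to c<c_*$. Take $t=m$, choose $c'\in(c,\lambda^{-2})$, and take $\rho$ from Lemma 4. Given the true positions $x$, write $Z=Z_{\le}+Z_{>}$ by splitting $\int w(x',G)\,dx'$ according to whether $S(x,x')\le\rho m$.

**Lemma 5.** $\mathbb P_m(Z_{>}>1/m)=e^{-\Omega(m)}$.

*Proof.* Choose $c^+\in(c,c_*)$ and put $p^+=c^+/m$. Draw a graph at scale $p^+$, under either $\mathbb P$ or $\mathbb Q$. Assign each of its edges to $G$ with probability $p/p^+$, and to $G'$ otherwise. Then $G$ has its original law, and the likelihood ratio $Z^+$ of $(G,G')$ is that of their union. Since $D_m(p^+)=o(m)$, Lemma 1 gives
$$\mathbb P(Z^+>e^{\epsilon m})=e^{-\Omega(m)}\quad\text{for every }\epsilon>0. \tag{4}$$

Let $V(x')$ be $\sum_{ij\in G'}K(x_i',x_j')$ minus its conditional mean under $\mathbb Q$ given $G$. Under $\mathbb P$, given $(x,G)$, the non-edges of $G$ enter $G'$ independently with probabilities $(p^+-p)W_{ij}/(1-pW_{ij})$, where $W_{ij}=W(x_i,x_j)$. Therefore
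$$\mathbb E_{\mathbb P}[V(x')\mid x,G]=(p^+-p)\,mS(x,x')+O(1+|G|/m).$$
The number of edges $|G|$ is at most $Cm$ outside an event of probability $e^{-\Omega(m)}$, which we discard.

Put $\theta=(c^+-c)\rho/2$. By Bernstein's inequality, there is $a>0$ such that

- $\mathbb Q(V(x')>\theta m\mid G)\le e^{-am}$ for every $x'$;
- $\mathbb P(V(x')\le\theta m\mid x,G)\le e^{-am}$ whenever $S(x,x')>\rho m$.

Define
$$T=e^{am}\int w(x',G)\,1\{V(x')>\theta m\}\,dx'.$$
The first bound gives $\mathbb E_{\mathbb Q}T\le1$. By (4),
$$\mathbb P(T>e^{am/2})\le\mathbb P(Z^+>e^{am/4})+e^{am/4}\,\mathbb Q(T>e^{am/2})=e^{-\Omega(m)}.$$
The second bound and Markov's inequality give $T\ge e^{am}Z_>/2$ with conditional probability at least $1-2e^{-am}$. So $Z_>\le2e^{-am/2}$ outside an event of probability $e^{-\Omega(m)}$. ∎

**Lemma 6.** $\displaystyle D_m(p)\to\Phi(c):=\sum_{k\ge3}\frac{c^k}{2k}\psi(1+\delta_k)$.

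*Proof.* Let $\mu_a$ be the eigenvalues of $F$, so that $\sum_a\mu_a^k=\delta_k^2$. For independent $x,x'$, the limit theorem for degenerate U-statistics (Serfling, 1980, Section 5.5) gives $S\Rightarrow\frac12\sum_a\mu_a(\xi_a^2-1)$, with independent standard normal $\xi_a$.

The logarithm of (2) is $cS-c^2\|F\|_2^2/4+o_P(1)$, and it is at most $mpS/(1-p)$. By Lemma 4, the product (2) restricted to $\{S\le\rho m\}$ is uniformly integrable. Hence
$$\mathbb E_{\mathbb P}Z_\le\to e^{-c^2\|F\|_2^2/4}\prod_a\frac{e^{-c\mu_a/2}}{\sqrt{1-c\mu_a}}=\exp\Big(\sum_{k\ge3}\frac{c^k\delta_k^2}{2k}\Big)=:\Sigma .$$

Let $\tilde Z=\int w(x,G)1\{Z_>(x,G)\le1/m\}\,dx$. By Lemma 5, $\mathbb E_{\mathbb Q}|Z-\tilde Z|\to0$. Moreover,
$$\mathbb E_{\mathbb Q}\tilde Z^2\le\mathbb E_{\mathbb P}[Z;\,Z_>\le1/m]\le\Sigma+o(1).$$

We now apply small subgraph conditioning. Let $X_k$ count the $k$-cycles and put $\nu_k=c^k/(2k)$. In the joint factorial moments of $X_3,\dots,X_r$, only node-disjoint cycles contribute in the limit. The counts therefore converge to independent Poisson variables, with means $\nu_k$ under $\mathbb Q$ and $\nu_k(1+\delta_k)$ under $\mathbb P$. Put
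$$Y_r=\prod_{k=3}^r(1+\delta_k)^{X_k}e^{-\nu_k\delta_k}.$$
For a constant $B$,
$$\mathbb E_{\mathbb Q}(\tilde Z-Y_r\wedge B)^2\le\Sigma-2\,\mathbb E_{\mathbb P}(Y_r\wedge B)+\mathbb E_{\mathbb Q}(Y_r\wedge B)^2+o(1).$$
As $m\to\infty$ and then $B\to\infty$, the right side tends to $\Sigma-\exp(\sum_{k=3}^r\nu_k\delta_k^2)$. This vanishes as $r\to\infty$. Under $\mathbb Q$, it follows that $Z$ converges in law to the $L^2$ limit $Y_\infty$ of the Poisson versions of $Y_r$. This limit satisfies $\mathbb EY_\infty\log Y_\infty=\Phi(c)$.

It remains to show that $Z\log Z$ is uniformly integrable. Since $|\log Z|\le Cm^2$, Lemma 5 gives
$$\mathbb E_{\mathbb Q}[Z\log_+^2Z]=\mathbb E_{\mathbb P}\log_+^2Z\le C\,\mathbb E_{\mathbb P}(Z_\le+1)+Cm^4e^{-\Omega(m)}=O(1).\qquad∎$$

**Lemma 7.** *Fix $s\in(0,1)$, and let $\gamma(G)=1-\mathbb E^0[R^s\mid G]$. Then $m\,\mathbb E\gamma\to I(s)$ and $m\,\mathbb E\gamma^2\to0$. Also, $\gamma$ is nonnegative and bounded away from one.*

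*Proof.* By monotonicity in (3), $\Delta_m\le(D_{m+h}-D_m)/h$. Take $h=\lceil\epsilon m\rceil$, apply Lemma 6 twice, and let $\epsilon\downarrow0$. The power series $\Phi$ converges on $[0,\lambda^{-2})$, so
$$\limsup m\Delta_m\le c\,\Phi'(c)=\frac12\sum_{k\ge3}c^k\psi(1+\delta_k). \tag{5}$$

Let $J$ be as in Lemma 2 for node $0$, and put $\bar R=\mathbb E^0[R\mid J]$. That lemma gives $\bar R=1+\delta_k+o(1)$ on $\{J=k\}$ and $\bar R=1+O(1/m)$ on $\{J=\infty\}$. Consequently,
$$m\,\mathbb E^0\psi(\bar R)\to\frac12\sum_{k=3}^rc^k\psi(1+\delta_k),\qquad m\,\mathbb E^0f_s(\bar R)\to I_r(s).$$
Put $\Xi=\bar R\,\psi(R/\bar R)$. Since $\mathbb E^0\Xi=\mathbb E^0\psi(R)-\mathbb E^0\psi(\bar R)$, (5) yields
$$\limsup m\,\mathbb E^0\Xi\le\frac12\sum_{k>r}c^k\psi(1+\delta_k), \tag{6}$$
which vanishes as $r\to\infty$.

We have $0\le f_s(x)\le(\sqrt x-1)^2\le\psi(x)$. Since $\bar R\ge1/(2b)$ for large $m$,
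$$0\le\mathbb E^0f_s(R)-\mathbb E^0f_s(\bar R)=\mathbb E^0[\bar R^sf_s(R/\bar R)]\le2b\,\mathbb E^0\Xi .$$
As $\gamma=\mathbb E^0[f_s(R)\mid G]$, letting $r\to\infty$ proves the first claim.

For the second, $(\sqrt R-\sqrt{\bar R})^2\le\Xi$ gives
$$\gamma\le2\,\mathbb E^0[\Xi\mid G]+2\gamma_2,\qquad\gamma_2=\mathbb E^0[(\sqrt{\bar R}-1)^2\mid G].$$
Up to $O(m^{-2})$, $\gamma_2$ is at most $Cp^2$ times the number of paths of length at most $r$ in $G$. Thus $\mathbb E\gamma_2^2=O(m^{-2})$. Using $\gamma\le1$, we get $\mathbb E\gamma^2\le4\,\mathbb E^0\Xi+O(m^{-2})$, and (6) applies.

Finally, given $G$, node $0$ is isolated with probability $(1-p)^m$, and then $R\ge(1-bp)^m$. Both quantities are bounded below. ∎

**Proof of Theorem 2.** Part 1 follows from Theorem 1 with $(1+\epsilon)I_r>I$.

For part 2, extra layers can be ignored, so take $L=\lfloor(1-\epsilon)L^*\rfloor$. Condition on $\mathcal C$ and put $v=L/m$. For a periphery node $j$, let $\Lambda_j$ be the log-likelihood ratio of $\mathcal C\cup\{j\}$ against $\mathcal C$. Given the core subgraphs $\mathcal G=(G^1,\dots,G^L)$, the $\Lambda_j$ are independent and identically distributed.

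By Lemma 7, $|\log(1-\gamma)+\gamma|\le C\gamma^2$. That lemma and Chebyshev's inequality then give, for each $s\in(0,1)$,
$$\frac1v\log\mathbb E[e^{s\Lambda_j}\mid\mathcal G]=\frac1v\sum_\ell\log(1-\gamma(G^\ell))\to-I(s)\quad\text{in probability.} \tag{7}$$

The function $I(s)$ is smooth, strictly concave and zero at both endpoints. Let $s_*$ be its maximizer. Fix $s\in(s_*,1)$, and tilt the conditional law of $\Lambda_j$ by $e^{s\Lambda_j}$. Chernoff's bound and (7), applied at points near $s$, show that $\Lambda_j/v\to-I'(s)>0$ under the tilted law. Undoing the tilt gives
$$\mathbb P\Big(\Lambda_j>\log\frac{1-\alpha}{\alpha}\,\Big|\,\mathcal G\Big)\ge\exp[-v\{I(s)-sI'(s)+o_P(1)\}].$$
For $s$ close to $s_*$, this is at least $n^{-1+\epsilon/2}$ with high probability. By conditional independence, the event then occurs for some periphery node $j$ with high probability. In that case $\mathcal C\cup\{j\}$ has larger posterior probability than $\mathcal C$, so the posterior mode fails. The posterior mode maximizes the probability of exact identification, which proves part 2.

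In part 3, sufficiency is Theorem 1. For necessity, reveal all labels except $z_j$. By (5), the two remaining hypotheses have relative entropy $L\Delta_m=O(L/n)$. The testing error is bounded below when this is bounded. It tends to $\min(\alpha,1-\alpha)$ when this vanishes. ∎

### A.3 Proofs above the detectability threshold

The *affinity* of two laws $\mu,\nu$ is $\int\sqrt{d\mu\,d\nu}$.

**Lemma 8.** *Under (1), there is $a>0$ such that, for large $n$ and all $\mathcal S\subset[n]$, the laws of one layer with cores $\mathcal C$ and $\mathcal S$ have affinity at most $e^{-a|\mathcal S\triangle\mathcal C|}$.*

*Proof.* The increments (3) are bounded. So for a small constant $\eta'$ and $t=m-\lfloor\eta'm\rfloor$, we have $D_t\ge\eta m/2$. Draw $(x,G)$ from the core model on $t$ nodes, and draw $x'$ from the posterior given $G$. Put $\Gamma_j=\sum_{i\le j}F(y_i,\cdot)$. We claim that for some $\zeta>0$,
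$$\mathbb P(\|\Gamma_t\|_2\le\zeta t)=e^{-\Omega(m)}. \tag{8}$$

Let $\mathcal N=\{\max_j\|\Gamma_j\|_2\le2\zeta t\}$. The $y_i$ are exchangeable. Given their unordered values, $\mathbb E\|\Gamma_j-(j/t)\Gamma_t\|_2^2\le Ct$. Apply Chebyshev's inequality on a grid of $O(1/\zeta)$ indices, and use bounded increments between them. This shows that the probability in (8) is at most $2\,\mathbb P(\mathcal N)$ for large $t$.

By Lemma 1, $Z\ge e^{\eta m/4}$ outside an event of probability $e^{-\Omega(m)}$. By (2), therefore,
$$\mathbb P(\mathcal N)\le e^{-\Omega(m)}+e^{-\eta m/4}\,\mathbb E\Big[\exp\Big(\frac p{1-p}\sum_j\Gamma_{j-1}(y_j)\Big);\mathcal N\Big],$$
where the $y_j$ on the right are independent and uniform. The function $p\Gamma_{j-1}$ is bounded, and on $\mathcal N$ it has $L^1$ norm at most $C\zeta$. Integrating out $y_t,\dots,y_1$ in turn bounds the expectation by $(1+C\zeta)^t$. A small $\zeta$ proves (8).

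Now let $\mathcal S_1$ be the larger of $\mathcal C$ and $\mathcal S$, and let $\mathcal S_0$ be the other. Choose $U\subset\mathcal S_1\setminus\mathcal S_0$ of size
$$u=\min(|\mathcal S_1\setminus\mathcal S_0|,\lfloor\eta'm\rfloor)\ge|\mathcal S\triangle\mathcal C|/C,$$
and choose $t$ other nodes of $\mathcal S_1$. Under both hypotheses, generate $x'$ from the graph on these $t$ nodes by the rule above. This does not change the affinity.

For each $i\in U$, form the statistic $T_i$ of Lemma 3 with $h_{jj'}=K_2(x_j',x_{j'}')$. These statistics are conditionally independent. Their means are zero under $\mathcal S_0$ and $p^2\|\Gamma_t\|_2^2+o(1)$ under $\mathcal S_1$. On the event $\mathcal E=\{\|\Gamma_t\|_2>\zeta t\}$, the gap is bounded below, and it remains so after truncation at a large constant.

Let $X$ be a small constant times the sum of the truncated statistics. By Cauchy–Schwarz and Hoeffding's lemma, the affinity is at most
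$$\mathbb P_{\mathcal S_1}(\mathcal E^c)^{1/2}+\big(\mathbb E_{\mathcal S_1}[e^{-X};\mathcal E]\;\mathbb E_{\mathcal S_0}e^X\big)^{1/2}\le e^{-\Omega(m)}+e^{-a'u}$$
for some $a'>0$. Since $1\le u\le m$ when $\mathcal S\ne\mathcal C$, the lemma follows. ∎

**Proof of Theorem 3.** By Lemma 8, a set $\mathcal S$ has likelihood at least that of $\mathcal C$ with probability at most $e^{-aL|\mathcal S\triangle\mathcal C|}$. The estimator thus makes at least $\epsilon n$ errors with probability at most $2^ne^{-a\epsilon nL}$. It makes any error with probability at most $\sum_{u\ge1}n^ue^{-aLu}$. This proves both upper bounds.

Since $\Delta_m\le C$, the argument for Theorem 2(3) excludes weak consistency with bounded $L$. If $L\le\log n/(2bd)$, the union of the layers is dominated by an ER graph with edge probability $\log n/(2n)$. With high probability, the core and the periphery then each contain a diverging number of nodes that are isolated in every layer. The posterior is invariant under permutations of these nodes, so the posterior probability of the true core tends to zero. ∎

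### A.4 Proofs of the computational results

The lower bound uses the orthogonal expansion method of Schramm and Wein (2022) and Sohn and Wein (2025). The algorithm follows the walk-counting approach of Hopkins and Steurer (2017), with the color coding of Alon et al. (1995).

**Proof of Theorem 4.** We begin with part 2. An edge $e=(\ell,\{i,j\})$ now includes its layer. Put $K_e=z_iz_jK(x_i^\ell,x_j^\ell)$ and $W_e=1+K_e$. A superscript $H$ denotes a product over the edge set $H$. The variables
$$U_H=\prod_{e\in H}\frac{A_e-pW_e}{1-pW_e}$$
are orthogonal, and
$$\mathbb EU_H^2\le\Big(\frac p{1-bp}\Big)^{|H|}\mathbb EW^H,\qquad \mathbb E[U_{H'}(A-p)^H]=1\{H'\subset H\}\,p^{|H|}\,\mathbb E[W^{H'}K^{H\setminus H'}].$$
Define numbers $u_H$ recursively by
$$\sum_{H'\subset H}u_{H'}\frac{\mathbb E[W^{H'}K^{H\setminus H'}]}{\mathbb EW^{H'}}=\mathbb E[(z_1-\alpha)K^H]. \tag{9}$$
Then $U=\sum_{|H|\le q}u_HU_H/\mathbb EW^H$ satisfies $\mathbb E[Uf]=\mathrm{Cov}(f,z_1)$ for every $f$ of degree at most $q$. It suffices to bound $\mathbb EU^2$.

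Call a nonempty $H$ *good* if it is connected as a multigraph, contains node $1$, and has no node of degree one in any layer. We have $u_\emptyset=0$, and by induction $u_H=0$ unless $H$ is good. Indeed, if $H$ has a leaf in some layer, integrating its position removes every term of (9) except $u_H$. If $H$ has components avoiding node $1$, they factor out, and the remaining terms cancel by (9) for the component of node $1$.

Let a good $H$ have $|H|-g+1$ nodes, so that $g\ge1$ is its number of independent cycles. Cut it at node $1$ and at all nodes of degree at least three. Counting degrees shows that this leaves $N\le3g$ segments. Each lies in a single layer, and every good subset of $H$ is a union of segments.

Integrating the product of $K_e$ over the interior of a segment of length $k$ gives a function bounded by $C(\alpha\lambda)^k$. There are at most $N^N$ ordered partitions of the segments, so iterating (9) gives
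$$|u_H|\le(CN)^N(\alpha\lambda)^{|H|}.$$
Removing $g$ edges leaves a tree, so $\mathbb EW^H\ge b^{-g}$.

We now count the good sets with a given $g$. For each $N\le\min(3g,q)$, there are at most $q^{6g}$ ways to attach the segments and $q^{3g}$ choices of their lengths. Each layer used contains a cycle, so at most $g$ layers are used, and they can be assigned in at most $L^gq^{3g}$ ways. The nodes can be labeled in at most $n^{|H|-g}$ ways. Since $np(\alpha\lambda)^2/(1-bp)\le1$ for large $n$,
$$\mathbb EU^2\le\sum_{g\ge1}(Cq^{18}L/n)^g,$$
which proves part 2.

For part 1, condition on a core with $|m/n-\alpha|\le n^{-1/3}$. Choose an even $k=O(\log n)$ with $\beta^k\ge n$. In one layer, let $T_i$ be the sum of $(A-p)^H$ over all possible $k$-cycles $H$ through $i$. Its mean is zero for a periphery node. For a core node it is $(1+o(1))\mu$, where
$$\mu=\frac{c^k\delta_k}{2\alpha n}\ge\frac{(c\lambda)^k}{2n}.$$

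Consider two such cycles that share $h$ edges and whose union has $g$ independent cycles. Cut the union into segments as above. A shared segment of length $l$ integrates to at most $Cp^l$. An unshared one integrates to at most $C(p\lambda)^l$ in absolute value, and it vanishes unless its nodes are in the core. Summing absolute expectations over the node labels, each shape of the pair contributes at most
$$C^gn^{-g}d^{2k-h}(\alpha\lambda)^{2(k-h)}\le C^g\mu^2n^{2-g}\beta^{-h}.$$
For $g=1$ there is one shape, with $h=k$. For $g=2$ the intersection is a single path through $i$, which gives $O(h+1)$ shapes for each $h$. For $g\ge3$ there are at most $(Ck)^{Cg}$ shapes. The total is $O(\mu^2)$.

Color the nodes at random with $k$ colors. Dynamic programming computes the sum over cycles with distinct colors in time $2^kn^{O(1)}$. Rescale by $k^k/k!$ and average over $\lceil e^k\rceil$ colorings. Each cycle then receives a nonnegative weight of mean one, and each product of two weights has mean at most two. The mean and the second-moment bound are therefore preserved.

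Averaging over a large constant number of layers and comparing with $\mu/2$ classifies node $i$ correctly with probability at least $3/4$. A majority vote over $C\log n$ such groups has error at most $n^{-2}$. ∎

**Proof of Theorem 5.** In one layer, put
$$T_i=\frac1n\sum(A_{ij}-A_{ij'})A_{jk}(A_{il}-A_{il'})A_{lk},$$
where the sum is over distinct $j,j',k,l,l'$ different from $i$. For a periphery node, $\mathbb ET_i=0$. For a core node, restoring the $O(n^4)$ omitted index tuples in the expectation gives $\mathbb ET_i=g_i^\ell+O(1/n)$.

Expanding the product gives
$$|T_i|\le C\{nX_1+X_2+n^{-1}\deg(i)^2X_3\}.$$
Here $X_1$ counts four-cycles through $i$, $X_2$ counts four-edge paths through $i$, and $X_3$ counts two-edge paths in the whole layer. Comparison with an ER graph of bounded mean degree gives
$$\mathbb EX_1^2=O(1/n),\qquad\mathbb EX_2^2=O(1),\qquad\mathbb E[\deg(i)^4X_3^2]=O(n^2).$$
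Hence $\mathbb ET_i^2=O(n)$.

Choose at random $\lceil C\log n\rceil$ disjoint groups of $\lceil Cn/\kappa^2\rceil$ layers each. The $g_i^\ell$ are bounded. By Hoeffding's inequality, with high probability their average is at least $3\kappa/4$ in every group and for every core node. By Chebyshev's inequality, comparing the group average of $T_i$ with $\kappa/2$ is then correct with probability at least $3/4$. A majority vote and a union bound over the nodes finish the proof. ∎
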